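# Cross Norms Are Equivalent on Complex Tensors of Bounded Rank, Uniformly in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensors of any order whose factors are finite-dimensional complex normed spaces. Suppose that all the unfoldings of a tensor have rank at most $r$, as happens when its rank or border rank is at most $r$. We prove that its largest cross norm is then at most $(6r)^{7(r-1)}$ times its smallest one. The constant does not depend on the order, on the dimensions, or on the norms of the factors. It follows that the $r$-rank norms generated by all cross source norms are equivalent uniformly in the order. We also obtain a von Neumann inequality on the unit ball of any finite-dimensional complex normed space. It holds, with the same constant, for commuting $r\times r$ matrices that satisfy it with constant one for linear forms. Over the reals, no such comparison of cross norms exists, even for $r=2$.

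## 1 Introduction

Barbier, Chancelier, De Lara and Paravy [1] attach a sequence of rank-based norms to an arbitrary source norm on matrices, and use it to bound the rank from below. The unitarily invariant case goes back to Grussler and Giselsson [8]. Outside that case, for instance for the entrywise $\ell_p$ norms, [1] reports that no explicit formulas were found.

For matrices, there is still a general comparison. Whatever norms are put on the two factors, the projective norm of a matrix is at most its rank times its injective norm. Hence, the $r$-rank norm of any cross norm is within a factor $r$ of the projective norm. For tensors of order $d$, the same argument gives $r^{d-1}$. This yields little when $d$ is large, which is when low-rank representations are most needed.

We show that the order can be removed altogether. Over the complex field, for arbitrary norms on the factors, a tensor $T$ whose unfoldings all have rank at most $r$ satisfies
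$$
\|T\|_{\mathrm{projective}}\le (6r)^{7(r-1)}\,\|T\|_{\mathrm{injective}} .
$$

The earlier general bounds that we know of are exponential in the order. See Hu [10] and Friedland and Lim [6] for Euclidean factors. Ghadermarzy, Plan and Yılmaz [7, Theorem 7] obtain the constant $(r\sqrt r)^{d-1}$ for real $\ell_\infty$ factors. Two uniform results are closest to ours, and both are Euclidean.

- Eisenmann and Uschmajew [5] prove that the Frobenius norm of a real tensor of rank two is at most $\sqrt{\mathrm e}$ times its spectral norm.
- Hartz, Richter and Shalit [9] prove a von Neumann inequality on the Euclidean ball for commuting row contractions, with a constant depending only on the size of the matrices. Theorem 10 extends it to every norm.

Our proof borrows two ideas. The reduction to a bounded number of exceptional factors, by means of a nonzero minor of an unfolding, follows Draisma and Kuttler [4]. The induction that removes one joint eigenvalue at a time is modeled on [9], and formula (10) is an analogue of Leibenzon's division formula [13, §6.6]. What replaces the symmetries of the Euclidean ball is a Markov inequality for tensors (Proposition 6).

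We do not determine the growth of the best constant in $r$. We only show that, under our assumption on unfoldings, it is faster than any polynomial.

Sect. 2 introduces rank-based norms on tensors. Sect. 3 compares cross norms on tensors represented by commuting triangular matrices. Sect. 4 contains the main theorem and its consequences.

## 2 Rank-based norms on tensors

We set the notation in §2.1 and extend the norms of [1] to tensors in §2.2. In §2.3, we treat a first family of tensors.

### 2.1 Notation

Let $X_1,\dots,X_d$ be nonzero finite-dimensional complex normed spaces, and let $[d]=\{1,\dots,d\}$. For $S\subset[d]$, we write $S^c=[d]\setminus S$ and $X_S=\bigotimes_{i\in S}X_i$, with $X_\emptyset=\mathbb C$. For a family $(x_i)$ of vectors, functionals or operators, we write $x_S=\bigotimes_{i\in S}x_i$. A *unit product functional* is a functional $x_S$ with $x_i\in X_i^*$ and $\|x_i\|\le1$.

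A tensor $T\in X_{[d]}$ is also seen as a multilinear form on $X_1^*\times\dots\times X_d^*$. Its contraction with $\varphi\in X_S^*$ is denoted by $T[\varphi]\in X_{S^c}$. The linear map $\varphi\mapsto T[\varphi]$ is the *unfolding* of $T$ along $S$, and its rank is $\operatorname{rk}_S(T)$. We set
$$
\operatorname{urk}(T)=\max_{S\subset[d]}\operatorname{rk}_S(T).
$$
Contractions do not increase $\operatorname{urk}$.

The *rank* $\operatorname{rk}(T)$ is the least number of elementary tensors with sum $T$. We have $\operatorname{urk}\le\operatorname{rk}$. The condition $\operatorname{urk}\le r$ is closed, so it also holds for tensors of border rank at most $r$.

The injective and projective norms are
$$
\|T\|_\vee=\max_{\|x_i\|\le1}|T(x_1,\dots,x_d)|,\qquad
\|T\|_\wedge=\min\Big\{\sum_l\prod_i\|y_{il}\| : T=\sum_l\bigotimes_i y_{il}\Big\}.
$$
The dual norm of $\|\cdot\|_\wedge$ is the injective norm on $X_{[d]}^*$. A *cross norm* is a norm $\|\cdot\|$ such that $\|\cdot\|_\vee\le\|\cdot\|\le\|\cdot\|_\wedge$. For example, the entrywise $\ell_p$ norm is a cross norm when the factors are $\ell_p$ spaces. Tensor products of operators of norm at most one do not increase $\|\cdot\|_\vee$.

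The following splitting is classical.

**Lemma 1.** *Let $S\subset[d]$ and $V=\{T[\psi]:\psi\in X_{S^c}^*\}$. There exist $Y_l\in V$ and $\varphi_l\in X_S^*$ such that*
$$
T=\sum_{l=1}^{\operatorname{rk}_S(T)}Y_l\otimes T[\varphi_l],\qquad \|Y_l\|_\vee=1,\qquad \|T[\varphi_l]\|_\vee\le\|T\|_\vee .
$$

*Proof.* By Auerbach's lemma, $(V,\|\cdot\|_\vee)$ has a basis of unit vectors $Y_l$ whose coordinate functionals have norm one. We extend them to functionals $\varphi_l$ of norm one on $(X_S,\|\cdot\|_\vee)$. The decomposition holds because $T\in V\otimes X_{S^c}$. For a unit product functional $x$ on $X_{S^c}$, we have $|T[\varphi_l](x)|=|\varphi_l(T[x])|\le\|T[x]\|_\vee\le\|T\|_\vee$. ∎

### 2.2 Definition of $r$-rank and dual $r$-rank tensor norms

**Definition 2.** Let $\|\cdot\|$ be a cross norm on $X_{[d]}$, called the *source norm*, and let $r\ge1$. The *dual $r$-rank norm* of $N\in X_{[d]}^*$ is
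$$
\|N\|_{(r),\star}=\sup\{|\langle N,T\rangle| : \operatorname{rk}(T)\le r,\ \|T\|\le1\}.
$$
Its dual norm $\|\cdot\|_{(r)}$ is the *$r$-rank norm*.

All cross norms agree on elementary tensors. Therefore,
$$
\|\cdot\|_\vee=\|\cdot\|_{(1),\star}\le\|\cdot\|_{(r),\star}
\qquad\text{and}\qquad
\|\cdot\|_{(r)}\le\|\cdot\|_{(1)}=\|\cdot\|_\wedge. \tag{1}
$$

### 2.3 The case of tangent tensors

A *base point* consists of vectors $e_i\in X_i$ and functionals $e_i^*\in X_i^*$ such that $\|e_i\|=\|e_i^*\|=e_i^*(e_i)=1$. It defines the projections $P_i=e_i^*(\cdot)\,e_i$ and $Q_i=I-P_i$. For $A\subset[d]$, we set
$$
\Pi_A^k=\sum_{J\subset A,\ |J|=k}Q_J\otimes P_{A\setminus J},\qquad
D_A(z)=\bigotimes_{i\in A}(P_i+zQ_i)=\sum_{k\ge0}z^k\,\Pi_A^k .
$$
These operators act as the identity on the factors outside $A$. Since $P_i+zQ_i=(1-z)P_i+zI$, we have
$$
\|D_A(z)T\|_\vee\le\|T\|_\vee,\qquad \forall z\in[0,1]. \tag{2}
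$$
The elements of $\Pi_A^1X_A$ are called *tangent tensors*. They are the tensors
$$
W=\sum_{i\in A}v_i\otimes e_{A\setminus\{i\}},\qquad\text{with } e_i^*(v_i)=0 .
$$

**Proposition 3.** *Every tangent tensor satisfies $\|W\|_\wedge\le30\,\|W\|_\vee$.*

*Proof.* We normalize $\|W\|_\vee=1$. For $J\subset A$, contracting $W$ with $e^*_{A\setminus J}$ gives $W_J=\sum_{i\in J}v_i\otimes e_{J\setminus\{i\}}$. Thus $\|W_J\|_\vee\le1$, and in particular $\|v_i\|\le1$.

Fix $\zeta\in\mathbb C$ with $|\zeta|=1/20$, and let $B=\{i\in A:\|e_i+\zeta v_i\|>1\}$. For $i\in B$, let $x_i$ be a norming functional of $e_i+\zeta v_i$. Then $|x_i(e_i)|>19/20$, so $u_i=x_i(v_i)/x_i(e_i)$ satisfies $|u_i|\le2$. Moreover,
$$
1<\|e_i+\zeta v_i\|\le|x_i(e_i)|\,\mathrm e^{|u_i|/20}\le \mathrm e^{|u_i|/20}. \tag{3}
$$

We claim that $\sum_{i\in B}|u_i|<8$. Otherwise, some $J_0\subset B$ satisfies $8\le\sum_{i\in J_0}|u_i|\le10$. By considering the positive and negative parts of $\operatorname{Re}u_i$ and $\operatorname{Im}u_i$, we find $J\subset J_0$ with $|\sum_{i\in J}u_i|\ge2$. By (3),
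$$
|W_J(x_J)|=\Big|\sum_{i\in J}u_i\Big|\prod_{i\in J}|x_i(e_i)|\ge2\,\mathrm e^{-1/2}>1,
$$
which is a contradiction.

The claim and (3) give $\prod_{i\in A}\|e_i+\zeta v_i\|\le\mathrm e^{2/5}$. By Cauchy's formula, $W$ is the mean of $\zeta^{-1}\bigotimes_{i\in A}(e_i+\zeta v_i)$ over the circle $|\zeta|=1/20$. Hence $\|W\|_\wedge\le20\,\mathrm e^{2/5}\le30$. ∎

## 3 Triangular representations

In §3.1, we represent a tensor of small unfolding rank by commuting triangular matrices, after setting a few factors aside. We prove the Markov inequality in §3.2, and we use it in §3.3 for an induction on the size of the matrices.

### 3.1 From unfoldings to triangular representations

**Definition 4.** A *triangular representation of size $s$* of $T$ is a formula
$$
T(x_1,\dots,x_d)=\alpha\,M_1(x_1)\cdots M_d(x_d)\,\beta .
$$
Here $\alpha$ is a row vector, $\beta$ is a column vector, and each $M_i$ is a linear map from $X_i^*$ to the upper triangular $s\times s$ matrices. We require that $M_i(x)$ and $M_{i'}(x')$ commute whenever $i\ne i'$. We denote by $\mathcal T_s$ the class of tensors, of any order and over any spaces, that have such a representation of size at most $s$.

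Formulas of this kind are studied in algebraic complexity as commutative read-once oblivious branching programs [11].

The product $\prod_{i\in S}M_i(x_i)$ extends to a linear map $M_S$ on $X_S^*$. By commutation, $T[\varphi]$ is represented by the maps $(M_i)_{i\notin S}$, with $\beta$ replaced by $M_S(\varphi)\beta$. In particular, $\operatorname{urk}(T)\le s$. Moreover, for $s\ge2$,
$$
M_S(\varphi)\text{ has a zero diagonal entry}\ \Longrightarrow\ T[\varphi]\in\mathcal T_{s-1}. \tag{4}
$$
Indeed, the image of $M_S(\varphi)$ then has dimension less than $s$. It contains $M_S(\varphi)\beta$ and is invariant under $M_i(x)$ for $i\notin S$. Intersecting it with the standard flag shows that the restrictions of these matrices are simultaneously triangularizable.

**Proposition 5.** *If $\operatorname{urk}(T)\le r$, with $r\ge1$, there exists $F\subset[d]$ with $|F|\le3(r-1)$ such that $T[x_F]\in\mathcal T_r$ for every product functional $x_F$.*

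*Proof.* We may suppose that $\operatorname{urk}(T)=r$, attained along a set $S$.

First, we show that the rank is visible on few factors. Let $V\subset X_S$ be a subspace of dimension $r$. We claim that contraction with some product functional $x^0_{S\setminus A}$ is injective on $V$, for some $A\subset S$ with $|A|\le r-1$.

Choose bases of the factors. Give integer weights to the basis vectors, so that the basis tensors of $X_S$ have distinct total weights. Let $g_t$ be the tensor product of the diagonal maps that multiply each basis vector by $t$ to the power of its weight. By Gaussian elimination, $V$ has a basis $Y_1,\dots,Y_r$ whose terms of highest weight are distinct basis tensors. After normalization, $g_tY_1,\dots,g_tY_r$ converge to these basis tensors as $t\to+\infty$.

These $r$ basis tensors are distinguished by a set $A$ of at most $r-1$ positions: add positions one at a time, each splitting a class of tensors not yet distinguished. Contract each factor in $S\setminus A$ with the sum of the coordinate functionals. The $r$ limits remain linearly independent, and hence so do the $g_tY_l$ for large $t$. Since $g_t$ is a tensor product of invertible maps, the claim follows.

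We apply the claim on the side of $S$, and then on the side of $S^c$. This gives disjoint sets $A,B$, each of size at most $r-1$, and functionals $x_i^0$ for $i\in G=[d]\setminus(A\cup B)$, such that $T[x_G^0]$ has rank $r$ along $A$. Choose $\varphi_1,\dots,\varphi_r\in X_A^*$ and $\psi_1,\dots,\psi_r\in X_B^*$ such that the matrix $\big(T(\varphi_a,x_G^0,\psi_b)\big)_{a,b}$ is the identity.

Second, we construct commuting matrices. Let $G=J\sqcup J'$. The unfolding along $A\cup J$ has rank at most $r$ and contains the above identity matrix. Its Schur complement therefore vanishes, that is,
$$
T(\varphi,x_J,x_{J'},\psi)=\sum_{c=1}^rT(\varphi,x_J,x^0_{J'},\psi_c)\;T(\varphi_c,x_J^0,x_{J'},\psi). \tag{5}
$$
Let $M(x_G)=\big(T(\varphi_a,x_G,\psi_b)\big)_{a,b}$. Let $M_i(x_i)$ be its value when all the other arguments are those of $x^0$.

Equation (5) with $J=\{i\}$ shows that $M(x_G)$ is $M_i(x_i)$ times the value of $M$ with $x_i$ replaced by $x_i^0$. By iteration, $M(x_G)=\prod_{i\in G}M_i(x_i)$, in any order. As $M_i(x_i^0)=I$, matrices attached to distinct factors commute. Using (5) with $J=\emptyset$ and then with $J=G$, we get
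$$
T(\varphi,x_G,\psi)=\alpha(\varphi)\,M(x_G)\,\beta(\psi),
$$
where $\alpha(\varphi)_c=T(\varphi,x^0_G,\psi_c)$ and $\beta(\psi)_c=T(\varphi_c,x^0_G,\psi)$.

Third, we show by induction on $r$ that such matrices become simultaneously triangularizable after discarding at most $r-1$ factors. If all of them are scalar, there is nothing to do. Otherwise, take a nonscalar $M_i(x)$ and discard $i$. An eigenspace of $M_i(x)$ has some dimension $0<f<r$ and is invariant under the matrices of the other factors. We apply the induction hypothesis to this subspace and to the quotient. In total, we discard at most $1+(f-1)+(r-f-1)=r-1$ factors.

We take for $F$ the union of $A$, $B$ and the discarded factors. In $T[x_F]$, the matrices of the discarded factors are absorbed into the row vector. ∎

### 3.2 A Markov inequality for tensors

Consider a triangular representation of size $s$, and a base point. The $j$-th diagonal entry of $M_i(x)$ is $x(a_{ij})$ for some vector $a_{ij}\in X_i$. The $j$-th diagonal entry of $M_S(\varphi)$ is then $\varphi(\bigotimes_{i\in S}a_{ij})$.

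In this subsection, we suppose that $e_i^*(a_{ij})\ne0$ for all $i,j$. We write $a_{ij}=e_i^*(a_{ij})\,(e_i+v_{ij})$, so that $e_i^*(v_{ij})=0$. We define
$$
W_{A,j}=\sum_{i\in A}v_{ij}\otimes e_{A\setminus\{i\}},\qquad
\omega(A)=\max_{j\in[s]}\|W_{A,j}\|_\vee .
$$
The *width* $\omega$ is nondecreasing, as seen by contracting with the $e_i^*$. By the triangle inequality, $\omega(A\cup\{i\})\le\omega(A)+\omega(\{i\})$.

We have $\Pi^1_A\bigotimes_{i\in A}a_{ij}=e_A^*(\bigotimes_{i\in A}a_{ij})\,W_{A,j}$. Hence, for every $x\in X_A^*$,
$$
\text{the } j\text{-th diagonal entry of }\ M_A\big(x\circ\Pi_A^1-x(W_{A,j})\,e_A^*\big)\ \text{ is zero}. \tag{6}
$$

We use the classical inequalities of Chebyshev and of the Markov brothers [12, §2.7]. Let $C_K$ be the Chebyshev polynomial of degree $K$. If a real polynomial $q$ of degree at most $K$ satisfies $|q|\le1$ on $[-1,1]$, then $|q^{(m)}|\le C_K^{(m)}(1)$ on $[-1,1]$, and $|q(y)|\le C_K(y)$ for $y\ge1$. We also have
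$$
\sum_m\frac{2^mC_K^{(m)}(1)}{m!}=C_K(3)\le6^K,\qquad C_K'(1)=K^2,\qquad C_K(1+2\delta)\le\mathrm e^{2K\sqrt\delta}.
$$
Now let $q(z)=\sum_{m\le K}z^mq_m$ take values in a normed space, with $\|q\|\le\mu$ on $[0,1]$. Changing variables and composing with real linear functionals, we obtain
$$
\|q_m\|\le6^K\mu,\qquad\|q_1\|\le2K^2\mu,\qquad\|q(1+\delta)\|\le\mathrm e^{2K\sqrt\delta}\mu. \tag{7}
$$

The polynomial $z\mapsto D_A(z)T$ can have degree $|A|$. When the width is small, it behaves like a polynomial of degree $4s$.

**Proposition 6.** *Let $\delta=1/(64s^2)$. If $\omega(A)\le1/(200s)$, then*
$$
\|\Pi_A^1T\|_\vee\le64s^2\,\|T\|_\vee\qquad\text{and}\qquad\|D_A(1+\delta)T\|_\vee\le7\,\|T\|_\vee .
$$

*Proof.* Let $T_k=\Pi_A^kT$ and $b=\max_{m<s}\|T_m\|_\vee$.

First, we prove that
$$
\|T_k\|_\vee\le(\mathrm e/100)^k\,200^s\,b,\qquad\forall k\ge1. \tag{8}
$$
Assign the elements of $A$ independently and uniformly to $k$ blocks $A_1,\dots,A_k$, which may be empty. A set of size $k$ meets every block with probability $k!/k^k\ge\mathrm e^{-k}$, so that
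$$
\mathbb E\big[\Pi^1_{A_1}\cdots\Pi^1_{A_k}\big]=\frac{k!}{k^k}\,\Pi_A^k .
$$
Fix the blocks and a unit product functional $x$ on $X_{[d]}$. For $C\subset[k]$, let $t(C)$ be the value of $T$ at the tensor product of

- $x_{A_c}\circ\Pi^1_{A_c}$ for $c\in C$,
- $e^*_{A_c}$ for $c\notin C$,
- $x_i$ for $i\notin A$.

To get (8), it suffices to show that $100^{|C|}|t(C)|\le200^sb$ for all $C$, and to take $C=[k]$. We use induction on $|C|$.

Suppose that $|C|=m<s$. For $C'\subset C$, define a unit product functional $y^{C'}$ as follows. Its factors are $x_i$ on the blocks of $C'$ and outside $A$, $x_i\circ P_i$ on the blocks of $C\setminus C'$, and $e_i^*$ on the other blocks. Then
$$
t(C)=\sum_{C'\subset C}(-1)^{m-|C'|}\,T_m(y^{C'}).
$$
Indeed, a term $Q_J\otimes P_{A\setminus J}$ of $\Pi_A^m$ contributes to $T_m(y^{C'})$ only if $J$ lies in the blocks of $C'$, and its contribution is then independent of $C'$. Inclusion–exclusion keeps the sets $J$ that meet all the $m$ blocks of $C$, necessarily once each. Thus $|t(C)|\le2^mb$, as required.

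Suppose that $|C|\ge s$. Choose distinct $c_1,\dots,c_s\in C$ and write $B_j=A_{c_j}$. Let
$$
u_j=x_{B_j}(W_{B_j,j}),\qquad N_j=M_{B_j}\big(x_{B_j}\circ\Pi^1_{B_j}-u_j\,e^*_{B_j}\big).
$$
We have $|u_j|\le\omega(A)\le1/(200s)$. By (6), $N_j$ maps the span of the first $j$ coordinate vectors into the span of the first $j-1$. Hence $N_1\cdots N_s=0$. Since matrices attached to distinct blocks commute, expanding this product inside the representation of $T$ gives
$$
\sum_{J\subset[s]}\Big(\prod_{j\in J}(-u_j)\Big)\,t\big(C\setminus\{c_j:j\in J\}\big)=0 .
$$
We isolate the term $J=\emptyset$ and use the induction hypothesis:
$$
100^{|C|}|t(C)|\le\Big(\big(1+\tfrac1{2s}\big)^s-1\Big)200^sb\le200^sb .
$$
This proves (8).

Second, we truncate. Let $K=4s$, $q(z)=\sum_{k\le K}z^kT_k$ and $\mu=\max_{z\in[0,1]}\|q(z)\|_\vee$. We have $(1+\delta)\mathrm e/100\le1/36$ and $200^s\le6^K$. By (7), we also have $b\le6^K\mu$. For $0\le z\le1+\delta$, (8) thus gives
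$$
\|D_A(z)T-q(z)\|_\vee\le200^sb\sum_{k>K}36^{-k}\le\frac\mu2 .
$$
By (2), $\mu\le\|T\|_\vee+\mu/2$, that is, $\mu\le2\|T\|_\vee$. Finally, as $2K\sqrt\delta=1$, (7) gives
$$
\|T_1\|_\vee\le32s^2\mu\le64s^2\|T\|_\vee,\qquad
\|D_A(1+\delta)T\|_\vee\le(\mathrm e+\tfrac12)\mu\le7\|T\|_\vee .
$$
∎

### 3.3 Induction on the size of the representation

**Proposition 7.** *Let $\Lambda_1=1$ and $\Lambda_s=10^5s^4\Lambda_{s-1}$ for $s\ge2$. Every $T\in\mathcal T_s$ satisfies $\|T\|_\wedge\le\Lambda_s\|T\|_\vee$.*

*Proof.* Tensors in $\mathcal T_1$ are elementary, so the case $s=1$ holds. Let $T$ have a representation of size $s\ge2$, with $\|T\|_\vee=1$, and write $\Lambda=\Lambda_{s-1}$. We choose a base point such that $a_{i1}\in\mathbb Ce_i$ for all $i$.

First, let $T'$ be any tensor with a representation of size $s$ whose first diagonal vectors lie in the lines $\mathbb Ce_i$. We claim that
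$$
\|\Pi_B^1T'\|_\wedge\le30s\Lambda\,\|\Pi^1_BT'\|_\vee,\qquad\forall B\subset[d]. \tag{9}
$$
Apply Lemma 1 to $\Pi_B^1T'$ along $B$. There are at most $s$ terms. Each $Y_l$ is a tangent tensor, so $\|Y_l\|_\wedge\le30$ by Proposition 3. Each second factor has the form $T'[\varphi_l\circ\Pi_B^1]$. As $\Pi_B^1e_B=0$, it belongs to $\mathcal T_{s-1}$ by (4). The induction hypothesis gives (9).

Second, we select a set of factors. Suppose that $e_i^*(a_{ij})=0$ for some $i,j$. Then $T[e_i^*]\in\mathcal T_{s-1}$ by (4). We have $T=e_i\otimes T[e_i^*]+\Pi^1_{\{i\}}T$ and $\|Q_i\|\le2$. Hence (9) gives $\|T\|_\wedge\le(1+60s)\Lambda$, which suffices.

Otherwise, the width is defined. With $\eta=1/(800s)$, we can choose a set $A$ of one of three kinds:

- (a) $A$ is a singleton and $\omega(A)\ge\eta$;
- (b) $A=[d]$ and $\omega(A)<\eta$;
- (c) $\eta\le\omega(A)\le2\eta$.

Indeed, if (a) and (b) are impossible, the shortest initial segment of width at least $\eta$ satisfies (c). In all cases, $\|\Pi_A^1T\|_\vee\le64s^2$, either because $\|Q_i\|\le2$ or by Proposition 6.

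Third, we bound $T-\Pi_A^0T$. In case (a), this tensor is $\Pi_A^1T$, and its projective norm is at most $60s\Lambda$ by (9).

In cases (b) and (c), let $\delta=1/(64s^2)$ and $T'=D_A(1+\delta)T$. Proposition 6 gives $\|T'\|_\vee\le7$. The tensor $T'$ is represented by replacing $M_i(x)$ with $M_i\big(x\circ(P_i+(1+\delta)Q_i)\big)$ for $i\in A$. This leaves $a_{i1}$ and $e_i^*(a_{ij})$ unchanged, and multiplies $v_{ij}$ by $1+\delta$. Every $B\subset A$ thus has width at most $4\eta=1/(200s)$ in the new representation. By Proposition 6 and (9),
$$
\|\Pi_B^1T'\|_\wedge\le30s\Lambda\cdot64s^2\cdot7=13440\,s^3\Lambda,\qquad\forall B\subset A .
$$

Let $\mathbb E_\theta$ denote the expectation over a random set $B\subset A$ that contains each element independently with probability $\theta$. Then $\mathbb E_\theta[\Pi_B^1]=\sum_{k\ge1}k\theta(1-\theta)^{k-1}\Pi_A^k$. With $\theta_0=\delta/(1+\delta)$, we have $\int_{\theta_0}^1k(1-\theta)^{k-1}d\theta=(1+\delta)^{-k}$ for $k\ge1$. Therefore,
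$$
T-\Pi_A^0T=\int_{\theta_0}^1\mathbb E_\theta\big[\Pi_B^1T'\big]\,\frac{d\theta}{\theta}. \tag{10}
$$
Since $\log(1/\theta_0)=\log(1+64s^2)\le3s$, we obtain, in all three cases,
$$
\|T-\Pi_A^0T\|_\wedge\le40320\,s^4\Lambda. \tag{11}
$$

Fourth, we bound $\Pi_A^0T=e_A\otimes T[e_A^*]$. In case (b), it is an elementary tensor of norm at most one.

In cases (a) and (c), there are an index $j$ and a unit product functional $x$ on $X_A$ such that $u=x(W_{A,j})$ satisfies $|u|\ge\eta$. With $\varphi=x\circ\Pi_A^1$, we write
$$
T[e_A^*]=\frac{T[\varphi]-T[\varphi-u\,e_A^*]}{u}.
$$
The first diagonal entry of $M_A(\varphi)$ is zero. By (6), so is the $j$-th diagonal entry of $M_A(\varphi-ue_A^*)$. Both tensors in the numerator thus belong to $\mathcal T_{s-1}$. Their injective norms are at most $64s^2$ and $64s^2+|u|$. Hence, in all three cases,
$$
\|\Pi_A^0T\|_\wedge\le\Big(\frac{128s^2}{\eta}+1\Big)\Lambda=(102400\,s^3+1)\Lambda\le51201\,s^4\Lambda. \tag{12}
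$$
Adding (11) and (12) gives $\|T\|_\wedge\le10^5s^4\Lambda$. ∎

## 4 Cross norms and the rank function

The main theorem and its consequences for rank-based norms are in §4.1. We derive the von Neumann inequality in §4.2 and discuss the assumptions in §4.3. We set $\kappa(0)=0$ and
$$
\kappa(r)=(6r)^{7(r-1)},\qquad\forall r\ge1 .
$$

### 4.1 Equivalence of cross norms and lower bound of the rank

**Theorem 8.** *Let $X_1,\dots,X_d$ be finite-dimensional complex normed spaces, with $d$ arbitrary, and let $r\ge1$. If $T\in X_1\otimes\dots\otimes X_d$ satisfies $\operatorname{urk}(T)\le r$, then*
$$
\|T\|_\vee\le\|T\|_\wedge\le\kappa(r)\,\|T\|_\vee .
$$

*Proof.* Let $F$ be given by Proposition 5. We apply Lemma 1 successively to each factor in $F$. This writes $T$ as a sum of at most $r^{|F|}$ terms $y_F\otimes T[x_F]$. In each of them, $y_F$ is an elementary tensor of norm one, $T[x_F]\in\mathcal T_r$ and $\|T[x_F]\|_\vee\le\|T\|_\vee$. By Proposition 7,
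$$
\|T\|_\wedge\le r^{3(r-1)}(10^5r^4)^{r-1}\|T\|_\vee\le\kappa(r)\|T\|_\vee .
$$
∎

Following [1], a source norm defines the Capra coupling $c(T,N)=\operatorname{Re}\langle N,T\rangle/\|T\|$, with $c(0,N)=0$. The conjugate and biconjugate of a function $f$ on tensors are
$$
f^c(N)=\sup_T\big(c(T,N)-f(T)\big),\qquad f^{cc'}(T)=\sup_N\big(c(T,N)-f^c(N)\big).
$$

**Corollary 9.** *For every cross source norm on complex tensors, of any order, we have*
$$
\|N\|_\vee\le\|N\|_{(r),\star}\le\kappa(r)\|N\|_\vee,\qquad
\frac{\|T\|_\wedge}{\kappa(r)}\le\|T\|_{(r)}\le\|T\|_\wedge ,
$$
*and, for $T\ne0$,*
$$
\kappa(\operatorname{rk}T)\ge(\kappa\circ\operatorname{rk})^{cc'}(T)\ge\frac{\|T\|_\wedge}{\|T\|}.
$$

*Proof.* Theorem 8 gives $|\langle N,T\rangle|\le\|N\|_\vee\,\kappa(\operatorname{rk}T)\,\|T\|$. With (1) and duality, this proves the first line. It also shows that $(\kappa\circ\operatorname{rk})^c(N)\le0$ when $\|N\|_\vee\le1$. Taking the supremum over these $N$ gives the lower bound of the biconjugate. The inequality $f\ge f^{cc'}$ holds for any coupling. ∎

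These results cover all the entrywise $\ell_p$ norms. We spell out the two endpoints.

- For $p=\infty$, consider a function of $d$ variables on finite sets, bounded by one, whose unfoldings have rank at most $r$. It can be written $\sum_l\lambda_l\prod_if_{il}$, where the $f_{il}$ are complex functions of one variable, $|f_{il}|\le1$ and $\sum_l|\lambda_l|\le\kappa(r)$.
- For $p=1$, let $\mu$ and $\nu$ each be a mixture of $r$ product distributions on a finite product set. Some product of complex one-variable functions, each bounded by one, has expectations under $\mu$ and $\nu$ that differ by at least $\|\mu-\nu\|_1/\kappa(2r)$.

### 4.2 A von Neumann inequality on any unit ball

Because the constant does not depend on the order, we can let the order go to infinity.

**Theorem 10.** *Let $X=(\mathbb C^n,\|\cdot\|)$ be a normed space. Let $Z=(Z_1,\dots,Z_n)$ be commuting operators on a complex normed space $E$ of dimension $r$. Suppose that $\|\ell(Z)\|\le\|\ell\|_{X^*}$ for every linear form $\ell$ on $X$. Then every polynomial $p$ satisfies*
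$$
\|p(Z)\|\le\kappa(r)\max_{\|z\|\le1}|p(z)| .
$$

*Proof.* Equip $Y=\mathbb C\times X$ with the norm $\max(|w|,\|z\|)$. We identify $Y^*$ with the affine functions $f=\gamma+\ell$ on $X$, with norm $|\gamma|+\|\ell\|$. By assumption, $\|f(Z)\|\le\|f\|$. For unit vectors $\alpha\in E^*$ and $\beta\in E$, define $T_d\in Y^{\otimes d}$ by
$$
T_d(f_1,\dots,f_d)=\alpha\big(f_1(Z)\cdots f_d(Z)\beta\big).
$$
Then $\|T_d\|_\vee\le1$. By commutation, every unfolding factors through $E$, so $\operatorname{urk}(T_d)\le r$. Theorem 8 gives $\|T_d\|_\wedge\le\kappa(r)$.

Let $\check p_k$ be the symmetric $k$-linear form associated with the homogeneous part of degree $k$ of $p$. For $d\ge\deg p$, define a multilinear form on $Y^d$ by
$$
N_d\big((w_i,z_i)_{i\in[d]}\big)=\sum_{k\le\deg p}\binom dk^{-1}\sum_{|J|=k}\check p_k\big((z_i)_{i\in J}\big)\prod_{i\notin J}w_i .
$$
When all its arguments equal $(1,z)$, its value is $p(z)$. Writing $N_d$ as a sum of elementary tensors, we deduce that $\langle N_d,T_d\rangle=\alpha(p(Z)\beta)$.

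It remains to bound $\|N_d\|_\vee$. By convexity in each $w_i$, the maximum of $|N_d|$ is attained with all $|w_i|=1$. After multiplying the arguments by phases, we can take all $w_i=1$. The term of degree $k$ is then the average of $\check p_k(z_{i_1},\dots,z_{i_k})$ over distinct indices. It differs by $O(1/d)$ from the average over all indices, uniformly over the unit ball. Thus $N_d$ is within $O(1/d)$ of $p\big(\frac1d\sum_iz_i\big)$, and
$$
|\alpha(p(Z)\beta)|\le\kappa(r)\|N_d\|_\vee\le\kappa(r)\Big(\max_{\|z\|\le1}|p(z)|+O(1/d)\Big).
$$
We let $d\to+\infty$. ∎

A commuting row contraction satisfies the assumption for $X=\ell_2^n$, so we recover [9, Theorem 1.1]. For $X=\ell_\infty^n$, the assumption says exactly that each $Z_i$ is a contraction. Any number of commuting $r\times r$ contractions therefore satisfy the von Neumann inequality on the polydisc with constant $\kappa(r)$.

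### 4.3 On the assumptions and on the constant

The three examples below have Euclidean factors.

*Complex scalars are needed.* Let $(e,f)$ be an orthonormal basis of $\mathbb R^2$, and let $W$ be the derivative of $(e+tf)^{\otimes d}$ at $t=0$. Its injective norm is at most its Frobenius norm $\sqrt d$. The real tensor $N=\operatorname{Im}(e+\mathrm if)^{\otimes d}$ has real injective norm one, and $\langle N,W\rangle=d$. The ratio of the real projective and injective norms of $W$ is thus at least $\sqrt d$. As $W$ is a limit of real tensors of rank two, Theorem 8 has no real analogue, even for rank two.

*Bounded Tucker or tensor-train ranks do not suffice.* Consider the tensor product of $k$ identity matrices of size two, a tensor of order $2k$. Its unfoldings along single factors and along initial segments have rank at most two. Its injective norm is one. Pairing it with itself shows that its projective norm is at least $2^k$.

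*The constant cannot be polynomial.* The determinant tensor in $(\mathbb C^n)^{\otimes n}$ has injective norm one, by Hadamard's inequality. Pairing it with itself shows that its projective norm is at least $n!$, as in Derksen [3]. By Laplace expansion, its unfoldings have rank at most $2^n$. Hence, for large $r$, the best constant in Theorem 8 is at least $r^{c_0\log\log r}$, for some $c_0>0$.

## 5 Conclusion

On arbitrary tensors, the ratio between the extreme cross norms grows exponentially with the order [2]. On complex tensors of bounded unfolding rank, it stays bounded, whatever the norms of the factors (Theorem 8). For every cross source norm, the $r$-rank norm is therefore the projective norm up to a factor depending on $r$ alone (Corollary 9). The same uniformity gives a von Neumann inequality on every complex unit ball, for commuting matrices that satisfy it for linear forms (Theorem 10). The growth of the best constant in Theorem 8, between $r^{c_0\log\log r}$ and $r^{O(r)}$, remains open.
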